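\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\hh}{\mathbf{h}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Uniqueness for spatial segregation on graphs]{A short proof of uniqueness for spatial segregation on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bozorgnia, Fotouhi, Arakelyan and Elmoataz based a semi-supervised learning method on the theorem that a segregation energy on a connected graph has exactly one minimizer. We give a short, self-contained proof of this theorem. The energy is an indefinite quadratic form and the admissible set is not convex. However, on the difference of two admissible states the form dominates, term by term, an ordinary Dirichlet energy. This one inequality gives both existence and uniqueness, the latter by expanding a square. As a by-product, the learning iteration converges geometrically for any number of classes.
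\end{abstract}

\maketitle

\section{Introduction}

In graph based semi-supervised learning, the data are the vertices of a weighted graph $\cX$. The vertices in a small set $\Gamma$ carry labels from $k$ classes, and the other labels have to be inferred. Laplace learning \cite{ZGL} does this by minimizing the Dirichlet energy with the labels as boundary values. Its accuracy drops when labels are scarce, which has prompted alternatives such as Poisson learning \cite{CCTS}.

The alternative proposed by Bozorgnia, Fotouhi, Arakelyan and Elmoataz \cite{BFAE} treats the classes as competing species. Class $i$ has a density $u_i\ge0$, prescribed on $\Gamma$, and no two densities are positive at the same vertex. Among these states one minimizes
\begin{equation}\label{energy}
J(\uu)=\frac12\sum_{i=1}^k\|\nabla u_i\|^2-\sum_{i<j}(\nabla u_i,\nabla u_j).
\end{equation}
Their main result \cite[Theorem 5.5]{BFAE} is that on a connected graph a minimizer exists and is unique. The obstacle is a double lack of convexity: the constraint is not convex for $k\ge2$, and $J$ is indefinite for $k\ge3$.

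We know of three earlier approaches to results of this kind. The first is the one in \cite{BFAE}. It adapts work on finite difference schemes (see \cite{ABa}) and is also used in \cite{ABo}. It starts from the first order conditions for the functions $\hat u_i=u_i-\sum_{j\ne i}u_j$. Two lemmas locate the extrema of $\hat u_i-\hat v_i$ for a pair of minimizers. An extremum is then carried along a path to $\Gamma$, with a case distinction at each step because the index $i$ may change. Existence, the first order conditions and one of the two lemmas are not proved in \cite{BFAE}, but referred to earlier work.

The second approach belongs to the continuous problem and compares two solutions through $\sum_i|u_i-v_i|$; see Wang and Zhang \cite{WZ} and, most recently, Lai and Velichkov \cite[Section 3]{LV}. One splits the domain according to the dominant component, shows that this function is a subsolution, and concludes by a maximum principle or an energy estimate for subsolutions.

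The third approach regards a segregated state as a map into a tree made of $k$ half-lines. Energies of maps into spaces of nonpositive curvature are convex along geodesic homotopies; see Gromov and Schoen \cite{GS}, Korevaar and Schoen \cite{KS}, and, for Markov kernels and discretizations, \cite{St01,HRS}. This applies to \eqref{energy}, as Remark \ref{rem:tree} explains. Here the work lies in constructing the interpolating states and proving a comparison inequality for quadrilaterals. Conti, Terracini and Verzini \cite{CTV} use such an interpolation, built from the $\hat u_i$, for the continuous segregation problem.

In this paper we show that the usual proof for the linear Dirichlet problem is enough. Since $J$ is quadratic,
\[
J(\vv)=J(\uu)+J'(\uu)(\vv-\uu)+J(\vv-\uu).
\]
At a minimizer $\uu$ the middle term is nonnegative by the first order conditions. Our observation is that, for any two segregated states,
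\[
J(\vv-\uu)\ge\frac12\Big\|\nabla\sum_i|v_i-u_i|\Big\|^2,
\]
and that this is seen by writing out both sides and comparing terms. Uniqueness follows at once, and the case $\uu=0$ of the same inequality gives existence. Thus we need no tracking of extrema, no subsolution property or maximum principle, and no interpolating states or comparison geometry. We keep from earlier work the functions $\hat u_i$ and their first order conditions \cite{CTV,BFAE}, which we prove in full, and the distance $\sum_i|u_i-v_i|$ \cite{WZ,LV}.

Section \ref{sec:setting} fixes the notation. The whole proof is in Section \ref{sec:proof} and uses no cited result. Section \ref{sec:algorithm} is a supplement on the learning algorithm.

\section{Calculus on graphs and the minimization problem}\label{sec:setting}

Let $\cX$ be a set of $n$ vertices with weights $w_{xy}=w_{yx}\ge0$ and degrees $d(x)=\sum_y w_{xy}$. We assume throughout that the graph with edges $\{w_{xy}>0\}$ is connected. For $f,g:\cX\to\bR$ put $(f,g)=\sum_xf(x)g(x)$ and
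\begin{align*}
\cL f(x)&=\sum_y w_{xy}\big(f(x)-f(y)\big),\\
(\nabla f,\nabla g)&=\frac12\sum_{x,y}w_{xy}\big(f(y)-f(x)\big)\big(g(y)-g(x)\big),
\end{align*}
and write $\|\nabla f\|^2=(\nabla f,\nabla f)$. Multiplying out gives Green's formula
\begin{equation}\label{green}
(\nabla f,\nabla g)=(f,\cL g)=\sum_x d(x)f(x)g(x)-\sum_{x,y}w_{xy}f(x)g(y).
\end{equation}

For $a,b\in\bR^k$ we write $a\cdot b=\sum_ia_ib_i$ and
\[
|a|=\sum_i|a_i|,\qquad \hat a_i=a_i-\sum_{j\ne i}a_j.
\]
Thus $|\cdot|$ always denotes the $\ell^1$ norm. The set of segregated vectors is
\[
\Sigma=\{a\in\bR^k:\ a_i\ge0\text{ for all }i,\quad a_ia_j=0\text{ for }i\ne j\}.
\]
Given a nonempty set $\Gamma\subset\cX$ and data $\phi:\Gamma\to\Sigma$, the problem is to minimize \eqref{energy} over
\[
\cK=\{\uu=(u_1,\dots,u_k):\cX\to\Sigma\ :\ \uu=\phi\text{ on }\Gamma\}.
\]
In \cite{BFAE} the components of $\phi$ take the values $0$ and $1$. We do not need this restriction.

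The functional $J$ is defined on all maps $\cX\to\bR^k$. It is half the quadratic form of the symmetric bilinear form $\sum_i(\nabla v_i,\nabla\hat u_i)$, so by \eqref{green}
\begin{equation}\label{expand}
2J(\hh)=\sum_i(h_i,\cL\hat h_i),\qquad
J(\uu+\hh)=J(\uu)+\sum_i(h_i,\cL\hat u_i)+J(\hh).
\end{equation}

\begin{remark}
In \cite[(15)]{BFAE} the second sum in \eqref{energy} is indexed by ``$i\ne j$''. Each pair has to be counted once, as we have done. This reading yields the first order conditions and the algorithm of \cite{BFAE}, and with the other reading uniqueness is false.

To see the latter, let $\widetilde J$ count each pair twice. Take $k=2$ and a path on four vertices with unit weights, whose ends carry the data $(1,0)$ and $(0,1)$. A state is determined by the values $(1,s,-t,-1)$ of $u_1-u_2$, where $s,t\in\bR$. With $r^\pm=\max(\pm r,0)$,
\begin{align*}
2\widetilde J&=(1-s)^2+(s+t)^2+(1-t)^2+2\big(s^-+(st)^++t^-\big)\\
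&=\tfrac32+2\big(s+t-\tfrac12\big)^2+2\big(s^-+(st)^-+t^-\big).
\end{align*}
Hence all $s,t\ge0$ with $s+t=\frac12$ give minimizers of $\widetilde J$.
\end{remark}

\section{Existence and uniqueness of the minimizer}\label{sec:proof}

We begin with the inequality on which both statements rest.

\begin{lemma}\label{lem:key}
Let $\uu,\vv:\cX\to\Sigma$ and put $\rho(x)=|\vv(x)-\uu(x)|$. Then
\[
2J(\vv-\uu)\ge\|\nabla\rho\|^2.
\]
\end{lemma}

\begin{proof}
The number $a\cdot\hat b$ is the sum of all products $a_ib_j$, taken with a plus sign for $i=j$ and a minus sign for $i\ne j$. If $c=p-q$ with $p,q\in\Sigma$, then $c_ic_j=-p_iq_j-q_ip_j\le0$ for $i\ne j$. Therefore
\begin{equation}\label{signs}
a\cdot\hat b\le|a|\,|b|\quad\text{for }a,b\in\bR^k,\qquad
c\cdot\hat c=|c|^2\quad\text{for }c\in\Sigma-\Sigma.
\end{equation}
For $\hh=\vv-\uu$, formulas \eqref{green}--\eqref{signs} give
\begin{align*}
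2J(\hh)&=\sum_xd(x)\,\hh(x)\cdot\hat\hh(x)-\sum_{x,y}w_{xy}\,\hh(x)\cdot\hat\hh(y)\\
&\ge\sum_xd(x)\rho(x)^2-\sum_{x,y}w_{xy}\,\rho(x)\rho(y)=\|\nabla\rho\|^2.\qedhere
\end{align*}
\end{proof}

Next come the first order conditions, stated in \cite[Theorem 5.2]{BFAE}.

\begin{lemma}\label{lem:first}
If $\uu$ minimizes $J$ over $\cK$, then for all $x\in\cX\setminus\Gamma$ and all $i$,
\begin{equation}\label{first}
\cL\hat u_i(x)\ge0,\qquad u_i(x)\,\cL\hat u_i(x)=0.
\end{equation}
\end{lemma}

\begin{proof}
Choose $i$ such that $u_j(x)=0$ for all $j\ne i$. Adding any $t\ge-u_i(x)$ to the single value $u_i(x)$ keeps $\uu$ in $\cK$, and by \eqref{expand} it changes $J$ by $t\,\cL\hat u_i(x)+O(t^2)$. So \eqref{first} holds for this $i$. If $\uu(x)=0$, any $i$ may be chosen and we are done.

Otherwise $\cL\hat u_i(x)=0$. For $j\ne i$ the function $\hat u_i+\hat u_j=-2\sum_{l\ne i,j}u_l$ is nonpositive and vanishes at $x$, so $\cL\hat u_j(x)=\cL(\hat u_i+\hat u_j)(x)\ge0$. Since $u_j(x)=0$, \eqref{first} holds for $j$ too.
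\end{proof}

We can now prove \cite[Theorems 5.1 and 5.5]{BFAE}, in a quantitative form.

\begin{theorem}[Existence and uniqueness]\label{thm:main}
The functional $J$ has exactly one minimizer $\uu$ in $\cK$. Moreover,
\begin{equation}\label{growth}
J(\vv)\ge J(\uu)+\frac12\big\|\nabla|\vv-\uu|\big\|^2\qquad\text{for all }\vv\in\cK.
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lem:key}, applied to the pair $0,\vv$, shows that an upper bound on $J(\vv)$ bounds the increment of $|\vv|$ along each edge. The graph is connected and $|\vv|$ is prescribed on $\Gamma$, so the sublevel sets of $J$ in $\cK$ are bounded. As $\cK$ is closed and nonempty and $J$ is continuous, a minimizer $\uu$ exists.

Let $\vv\in\cK$. Since $\vv=\uu$ on $\Gamma$, we get from \eqref{expand}, \eqref{first} and Lemma \ref{lem:key}
\[
J(\vv)-J(\uu)=\sum_{x\notin\Gamma}\sum_i v_i(x)\,\cL\hat u_i(x)+J(\vv-\uu)
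\ge\frac12\big\|\nabla|\vv-\uu|\big\|^2 .
\]
If $\vv$ is also a minimizer, then $|\vv-\uu|$ is constant on the connected graph. It vanishes on $\Gamma$, so $\vv=\uu$.
\end{proof}

The derivation of \eqref{growth} used only \eqref{first}. Hence the first order conditions are also sufficient for a state in $\cK$ to be the minimizer.

\begin{remark}\label{rem:tree}
The space $\Sigma$ with the distance $|p-q|$ is a tree, and \eqref{signs} shows that
\[
J(\uu)=\frac14\sum_{x,y}w_{xy}|\uu(x)-\uu(y)|^2\qquad\text{for }\uu\in\cK.
\]
So the minimizer is a discrete harmonic map, and \eqref{growth} corresponds to an estimate that follows from geodesic convexity in the setting of \cite{KS}. For $a,b\in\Sigma-\Sigma$, the inequality in \eqref{signs} is the metric Cauchy--Schwarz inequality by which Berg and Nikolaev \cite{BN} characterize nonpositive curvature. On $\Sigma$ it needs no geometry, because the squared distance is the restriction of a quadratic form whose matrix has entries $\pm1$.
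\end{remark}

\section{The semi-supervised learning algorithm}\label{sec:algorithm}

For $x\notin\Gamma$ let $\overline f(x)=d(x)^{-1}\sum_yw_{xy}f(y)$. The algorithm of \cite{BFAE} starts from some $\uu^0\in\cK$, keeps the values on $\Gamma$, and iterates
\begin{equation}\label{scheme}
u_i^{t+1}(x)=\max\Big(\overline{u_i^t}(x)-\sum_{j\ne i}\overline{u_j^t}(x),\,0\Big),\qquad x\in\cX\setminus\Gamma.
\end{equation}
Its convergence is not proved in \cite{BFAE}; the case of two components on a grid is treated in \cite{BA}. In the language of Remark \ref{rem:tree}, the scheme replaces each value by the barycenter of the neighboring values \cite{Hotz}. Inequality \eqref{contract} below is then a form of the known contraction property of barycenters \cite{St03}, and a related iteration is studied in \cite{JT}. We derive what is needed directly from \eqref{signs}.

\begin{proposition}
For every $\uu^0\in\cK$, the iterates \eqref{scheme} stay in $\cK$ and converge geometrically to the minimizer $\uu$.
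\end{proposition}

\begin{proof}
Call a pair $(p,a)\in\Sigma\times\bR^k$ \emph{compatible} if $\hat p_i\ge\hat a_i$ for all $i$, with equality when $p_i>0$. Two compatible pairs $(p,a)$ and $(q,b)$ satisfy
\[
(p-q)\cdot(\hat p-\hat a)\le0\le(p-q)\cdot(\hat q-\hat b).
\]
By \eqref{signs} this gives $|p-q|^2\le(p-q)\cdot(\hat a-\hat b)\le|p-q|\,|a-b|$, so
\begin{equation}\label{contract}
|p-q|\le|a-b|.
\end{equation}

If $a\in[0,\infty)^k$ and $p_i=\max(\hat a_i,0)$ for all $i$, then $p\in\Sigma$ and $(p,a)$ is compatible. This is clear when $p=0$. When $p_i>0$, we have $\hat a_j\le-\hat a_i<0$ for all $j\ne i$; hence $p_j=0$, $\hat p_i=\hat a_i$ and $\hat p_j=-\hat a_i\ge\hat a_j$.

Thus the iterates stay in $\cK$, and $(\uu^{t+1}(x),\overline{\uu^t}(x))$ is compatible for $x\notin\Gamma$. So is $(\uu(x),\overline\uu(x))$, by \eqref{first} and the identity $\cL f=d\,(f-\overline f)$. The error $\rho_t=|\uu^t-\uu|$ vanishes on $\Gamma$, and \eqref{contract} with the triangle inequality yields
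\[
\rho_{t+1}\le P\rho_t\quad\text{on }\cX\setminus\Gamma,\qquad P=\big(w_{xy}/d(x)\big)_{x,y\notin\Gamma}.
\]
Each row sum of $P^n$ is the probability that the random walk started at the corresponding vertex avoids $\Gamma$ for $n$ steps. By connectedness these sums are at most some $\theta\in(0,1)$. Hence $\max\rho_t\le\theta^{\lfloor t/n\rfloor}\max\rho_0$.
\end{proof}

\section{Conclusion}

Although the segregation energy is indefinite, it is positive on every nonzero difference of admissible states. Together with a variation at a single vertex, this reduces the main theorem of \cite{BFAE} to the expansion of a quadratic form. The same two sign relations \eqref{signs} show that the learning algorithm computes the minimizer.

\begin{thebibliography}{99}

\bibitem{ABa} A. Arakelyan and R. Barkhudaryan, \emph{A numerical approach for a general class of the spatial segregation of reaction--diffusion systems arising in population dynamics}, Comput. Math. Appl. 72 (2016), 2823--2838.

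\bibitem{ABo} A. Arakelyan and F. Bozorgnia, \emph{Uniqueness of a solution to a general class of discrete system defined on connected graphs}, arXiv:2207.11957 (2022).

\bibitem{BN} I. D. Berg and I. G. Nikolaev, \emph{Quasilinearization and curvature of Aleksandrov spaces}, Geom. Dedicata 133 (2008), 195--218.

\bibitem{BA} F. Bozorgnia and A. Arakelyan, \emph{Numerical algorithms for a variational problem of the spatial segregation of reaction--diffusion systems}, Appl. Math. Comput. 219 (2013), 8863--8875.

\bibitem{BFAE} F. Bozorgnia, M. Fotouhi, A. Arakelyan and A. Elmoataz, \emph{Graph based semi-supervised learning using spatial segregation theory}, arXiv:2211.16030 (2022).

\bibitem{CCTS} J. Calder, B. Cook, M. Thorpe and D. Slep\v{c}ev, \emph{Poisson learning: graph based semi-supervised learning at very low label rates}, Proc. 37th International Conference on Machine Learning, 2020.

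\bibitem{CTV} M. Conti, S. Terracini and G. Verzini, \emph{A variational problem for the spatial segregation of reaction--diffusion systems}, Indiana Univ. Math. J. 54 (2005), 779--815.

\bibitem{GS} M. Gromov and R. Schoen, \emph{Harmonic maps into singular spaces and $p$-adic superrigidity for lattices in groups of rank one}, Publ. Math. IH\'ES 76 (1992), 165--246.

\bibitem{HRS} M. Hesse, M. Rumpf and K.-T. Sturm, \emph{Discretization and convergence for harmonic maps into trees}, Calc. Var. Partial Differential Equations 21 (2004), 113--136.

\bibitem{Hotz} T. Hotz et al., \emph{Sticky central limit theorems on open books}, Ann. Appl. Probab. 23 (2013), 2238--2258.

\bibitem{JT} J. Jost and L. Todjihounde, \emph{Harmonic nets in metric spaces}, Pacific J. Math. 231 (2007), 437--444.

\bibitem{KS} N. Korevaar and R. Schoen, \emph{Sobolev spaces and harmonic maps for metric space targets}, Comm. Anal. Geom. 1 (1993), 561--659.

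\bibitem{LV} F. Lai and B. Velichkov, \emph{Uniqueness, asymptotics and rate of convergence of solutions to parabolic segregated systems}, arXiv:2612.15736 (2026).

\bibitem{St01} K.-T. Sturm, \emph{Nonlinear Markov operators associated with symmetric Markov kernels and energy minimizing maps between singular spaces}, Calc. Var. Partial Differential Equations 12 (2001), 317--357.

\bibitem{St03} K.-T. Sturm, \emph{Probability measures on metric spaces of nonpositive curvature}, Contemp. Math. 338 (2003), 357--390.

\bibitem{WZ} K. Wang and Z. Zhang, \emph{Some new results in competing systems with many species}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 27 (2010), 739--761.

\bibitem{ZGL} X. Zhu, Z. Ghahramani and J. Lafferty, \emph{Semi-supervised learning using Gaussian fields and harmonic functions}, Proc. 20th International Conference on Machine Learning, 2003.

\end{thebibliography}

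\end{document}
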